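# The Existence of Valid Congestion Tolls Is $\Sigma_2^p$-Complete with a Single Transit Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A toll vector is *valid* if the tolled network has an equilibrium and all of its equilibria are system optimal. Bergendorff, Hearn and Ramana described the set of valid tolls for strictly monotonic and for affine monotonic cost maps. This paper shows what happens when one arc, a transit line, becomes faster as its ridership grows. The network is acyclic, all other arc costs are affine and strictly increasing, the data are written in binary, and the system optimum is unique and given.

With one origin-destination pair and a transit cost having two linear pieces, deciding whether a valid toll vector exists is $\Sigma_2^p$-complete. Testing the marginal cost tolls is coNP-complete, and the toll set can have exponentially many components. With an affine transit cost, valid tolls always exist. Deciding whether they can meet a revenue bound is then a linear program for one origin, but is $\Sigma_2^p$-complete for two.

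## 1 Introduction

### 1.1 Motivation

A toll that makes the best traffic pattern an equilibrium may leave other, worse equilibria in place. Bergendorff, Hearn and Ramana [3] therefore required *every* tolled equilibrium to be optimal, and studied the set $\mathcal T$ of tolls with this property. If the cost map is strictly monotonic and the optimum is unique, $\mathcal T$ is an explicit polyhedron. If the cost map is $Qv+c$ with $Q+Q^T$ positive semidefinite, their Theorem 3 expresses $\mathcal T$ as the projection of a small system of quadratic equations and inequalities.

They also solved one example without monotonicity. This is the Downs-Thomson network [1], in which a bridge competes with a train that runs more often when it has more riders. Its toll set is a half line or the part of a quadrant cut off by one inequality. One might hope that toll sets remain manageable when only one arc violates monotonicity.

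The purpose of this paper is to show that they do not. If the bridge is replaced by a road network, and the train's travel time stops falling at some ridership, then the existence of valid tolls is complete for the second level of the polynomial hierarchy. Every arc may be tolled, tolls are unbounded, and the optimum is known. The whole difficulty lies in excluding the other equilibria.

After fixing notation and reviewing earlier work, we construct road networks whose equilibria evaluate arbitrary piecewise linear circuits. The construction is applied to networks with one origin-destination (O-D) pair, and then to affine cost maps, where it limits any extension of the description in [3]. Two small examples follow.

### 1.2 Notation

All networks are acyclic, and all data are rational numbers written in binary. Each O-D pair has a fixed demand, and $V$ is the polytope of feasible aggregate arc flows. The cost of arc $a$ is $s_a(v)$. We write $y_+=\max\{y,0\}$. For a node potential $\rho$ and an arc $a=(i,j)$, put $\Delta_a\rho=\rho_j-\rho_i$.

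**Road Arcs:** $s_a(v)=c_a+q_av_a$, with $c_a\ge0$ and $q_a>0$.

**Transit Arcs:** $s_a$ is a nonnegative, nonincreasing function of $v_a$.

**Downs-Thomson Networks:** One arc, indexed by $0$, is a transit arc, and all others are road arcs.

The class $\Sigma_2^p$ consists of the problems solvable in nondeterministic polynomial time with an NP oracle. The class $\exists\mathbb R$ consists of those reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities.

### 1.3 User Equilibrium and System Optimum

A flow $\bar v\in V$ is an *equilibrium* if $s(\bar v)^T(v-\bar v)\ge0$ for all $v\in V$, that is, if all travelers use least cost routes. It is a *system optimum* if it minimizes $s(v)^Tv$ over $V$.

Adding $\Delta_a\pi$ to the cost of every arc $a$ changes all routes of an O-D pair by the same amount, and so preserves the equilibria. We may therefore work with negative costs and correct them afterwards. The following facts are standard.

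**Lemma 1.** *Suppose that there is one O-D pair $(o,d)$.*

1. *A feasible flow $v$ is an equilibrium if and only if there is a potential $\rho$ with $s_a(v)\ge\Delta_a\rho$ for all $a$, and equality whenever $v_a>0$. For positive demand, the least route cost is then $\rho_d-\rho_o$.*
2. *If each $s_a$ is a continuous, strictly increasing function of $v_a$, then each demand $t\ge0$ has a unique equilibrium. Its least route cost is continuous and strictly increasing in $t$.*

**Proof:** Part 1 is linear programming duality. In part 2, the equilibrium is the minimizer of the strictly convex function $\sum_a\int_0^{v_a}s_a$. Limits of equilibria are equilibria, so uniqueness gives continuity. If $v,v'$ are equilibria with demands $t\ne t'$ and least route costs $R,R'$, then
$$(R-R')(t-t')\ge(s(v)-s(v'))^T(v-v')>0.\qquad\square$$

## 2 Toll Pricing with a Transit Line

### 2.1 Valid Tolls

Following [3], let $U^*_\beta$ be the set of equilibria for the costs $s(v)+\beta$, and let $S^*$ be the set of untolled system optima. Put
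$$\mathcal T=\{\beta\ge0\mid\emptyset\ne U^*_\beta\subseteq S^*\},\qquad W(\bar v)=\{\beta\ge0\mid\bar v\in U^*_\beta\}.$$
The set $W(\bar v)$ is a polyhedron. When the optimum is unique it is denoted by $v^S$, and then $\mathcal T\subseteq W(v^S)$. The linear program MINSYS of [3] minimizes the revenue $\beta^Tv^S$ over $W(v^S)$.

Three decision problems will be considered. In each, the unique optimum $v^S$ is supplied with the input, so validity means $U^*_\beta=\{v^S\}$.

- **VALIDITY:** Is a given $\beta$ in $\mathcal T$?
- **EXISTENCE:** Is $\mathcal T$ nonempty?
- **REVENUE:** Given $B$, is there a $\beta\in\mathcal T$ with $\beta^Tv^S\le B$?

For Downs-Thomson networks with a piecewise linear transit cost, the first problem is in coNP and the other two are in $\Sigma_2^p$. The Appendix proves these upper bounds.

### 2.2 Earlier Work

The classical tolls are those of marginal social cost pricing (MSCP), namely $v_a^S\,s_a'(v_a^S)$. Netter [12] stressed their dependence on convexity. Dial [4] gave a combinatorial algorithm for MINSYS with one origin.

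With nondecreasing costs, hardness is known to arise from restrictions on the tolls, such as minimizing the number of tolled arcs [2] or prescribing which arcs may be tolled [10]; see also [9]. Grüne, Henke, Rotenberg and Wulf [8] proved $\Sigma_2^p$-completeness for pricing games in which the follower solves an NP-hard problem. Here each traveler solves a shortest path problem. Pardalos and Vavasis [13] showed that one negative eigenvalue makes quadratic programming NP-hard. Their result concerns finding an optimum, which in our instances is explicit.

The construction uses several known ideas. Disser and Skutella [5] encoded NP-hard problems in minimum cost flows with a varying demand. Klimm and Warode [11] showed that traffic equilibria can have exponentially many breakpoints as a function of demand. The simulation of a circuit by quadratic penalties with geometrically decreasing weights follows Fearnley, Goldberg, Hollender and Savani [6]. A diagonally dominant matrix is turned into a network by doubling its nodes, as in Gremban [7].

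Two ingredients are added here. The gates have exactly no effect on travel time, and the optimal flow prevents tolls from altering the gates.

### 2.3 Road Networks as Circuits

**Informal Sketch.** Consider one O-D pair. Tolls in $W(v^S)$ are determined, up to a potential, on the arcs used by $v^S$. Only the tolls on unused arcs give the planner a real choice, and these will be the existential variables of a quantified formula.

As travelers leave the train, the rising road cost runs through all assignments of the universal variables. The road network evaluates the formula while behaving, seen from outside, like one affine arc. If a counterexample occurs, the road becomes slightly cheaper than that arc would be. It then ties with the train, and a second equilibrium appears.

**Precise Description.** A *circuit* has inputs $\lambda\in\mathbb R$ and $\xi\in\mathbb R^n$, gates
$$g_i=|\ell_i(\lambda,\xi,g_1,\dots,g_{i-1})|,\qquad i=1,\dots,N,$$
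and output $f(\lambda,\xi)=\ell_{N+1}(\lambda,\xi,g_1,\dots,g_N)$. The $\ell_i$ are rational affine functions. A maximum or minimum of two quantities takes one gate. We always require
$$f(\lambda,\xi)\le0\quad\text{whenever }\lambda\le0.\tag{1}$$
For $r\in\mathbb R^n_+$, define $\xi_j(r)=\min\{1,r_j/2\}$. Call $r$

- **safe** if $f(\lambda,\xi(r))\le0$ for all $\lambda$;
- **unsafe** if $f(\lambda,\xi(r))\ge1$ for some $\lambda\in[0,1]$.

Let $\psi$ be a Boolean formula in conjunctive normal form. Deciding the sentence
$$\exists\,\xi\in\{0,1\}^n\ \ \forall\,\eta\in\{0,1\}^k:\quad\psi(\xi,\eta)\text{ is false}\tag{2}$$
is $\Sigma_2^p$-complete [15, 16]. For $n=0$ it is coNP-complete.

**Lemma 2.** *From $\psi$ one can construct in polynomial time a circuit such that some $r$ is safe if (2) is true, and every $r$ is unsafe if (2) is false.*

**Proof:** Put $w_1=4\lambda-3$ and $w_{j+1}=3|w_j|-2$. Give the literals $\xi_j,\neg\xi_j,\eta_j,\neg\eta_j$ the respective values
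$$2\xi_j,\qquad 2-2\xi_j,\qquad 3w_j,\qquad -3w_j.$$
The value of a clause is the largest value of its literals. Let $f$ be the minimum of $2\lambda$ and all clause values. Then (1) holds.

Suppose that $\xi$ witnesses (2), and take $r=2\xi$. Given $\lambda$, set $\eta_j=1$ exactly when $w_j\ge0$. Some clause is false at $(\xi,\eta)$, and all its literals have value at most $0$. Thus $r$ is safe.

Suppose that (2) is false. Given $r$, round $\xi(r)$ to a nearest Boolean vector, and choose an $\eta$ that satisfies $\psi$ together with it. Set $w_k=\pm1$ and, going backwards, $w_j=\pm(w_{j+1}+2)/3$, with a positive sign exactly when $\eta_j=1$. Then $1/3\le|w_j|\le1$ for all $j$, and this sequence arises from $\lambda=(w_1+3)/4\in[1/2,1]$. Every true literal has value at least $1$, so $f(\lambda,\xi(r))\ge1$. $\square$

## 3 Main Results

The derivation has three steps.

1. A circuit is converted into a convex minimization problem with parameter $\lambda$.
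2. The optimality conditions of this problem are realized as flow conservation in a road network.
3. A transit line is attached.

For the first step, consider functions of $z\in\mathbb R^M$ of the form
$$\Phi_r(\lambda,z)=z^THz+\lambda u^Tz+b^Tz+e(\lambda)+\sum_{i=1}^M(z_i-r_i)_+^2.\tag{3}$$
Here $r\in\mathbb R^n_+$ is extended by $r_i=0$ for $i>n$, the polynomial $e$ has degree at most two, and $H$ is symmetric with
$$\sigma_i:=H_{ii}-\sum_{j\ne i}|H_{ij}|\ge\tfrac12\quad\text{for all }i.\tag{4}$$
Condition (4) gives $H\succeq\frac12I$. Hence there is a unique minimizer $z_r(\lambda)$. If $G_r(\lambda)$ denotes the minimum value, then for every $z$,
$$\Phi_r(\lambda,z)\ge G_r(\lambda)+\tfrac12\|z-z_r(\lambda)\|^2,\qquad\|z-z_r(\lambda)\|\le\|\nabla_z\Phi_r(\lambda,z)\|.\tag{5}$$
The minimizer is continuous in $\lambda$. By the envelope theorem, $G_r$ has the continuous derivative
$$G_r'(\lambda)=u^Tz_r(\lambda)+e'(\lambda).\tag{6}$$

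**Lemma 3.** *From a circuit one can construct in polynomial time a number $\delta\in(0,1)$ and a function (3) satisfying (4), with $M=n+2N+2$, such that the following hold for all $r\ge0$.*

1. *The point $z^*=z_r(-1)$ is independent of $r$. It has $z_i^*=0$ for $i\le n$ and $z_i^*>0$ for $i>n$. Moreover, $G_r'(-1)\le0$.*
2. *If $r$ is safe, then $G_r'\le0$ on $[-1,2]$ and $G_r'(2)=0$.*
3. *If $r$ is unsafe, then $G_r'(\lambda)=\delta$ for some $\lambda\in(0,1)$.*

**Proof:** We use the identity
$$\min_\alpha\ \big[(\alpha-L)^2+\alpha_+^2\big]=\tfrac12L_+^2,\quad\text{attained at }\alpha=L-\tfrac12L_+.\tag{7}$$
Applying it to $L$ and to $-L$ shows that
$$J(\alpha,\alpha',L)=(\alpha-L)^2+\alpha_+^2+(\alpha'+L)^2+(\alpha')_+^2-\tfrac12L^2$$
has minimum value **zero for every $L$**. Its minimizer satisfies $-2(\alpha+\alpha')=|L|$.

*Evaluating the circuit.* Let $z$ consist of $z_1,\dots,z_n$, two variables $\alpha_i,\alpha_i'$ for each gate, and an output variable $\alpha_{N+1}$. Fix a small $\omega\in(0,1)$. Let $L_i$ be the affine function $\omega^i\ell_i$ after the substitutions
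$$\xi_j=z_j-1,\qquad g_j=-2\omega^{-j}(\alpha_j+\alpha_j').$$
Define
$$\Psi_r^-=\sum_{j=1}^n\big[(z_j-2)^2+(z_j-r_j)_+^2\big]+\sum_{i=1}^NJ(\alpha_i,\alpha_i',L_i)+(\alpha_{N+1}-L_{N+1})^2,$$
$$\Psi_r=\Psi_r^-+(\alpha_{N+1})_+^2.$$

The function $\Psi_r$ has the form (3). Since $\ell_i$ involves only earlier gates, each coefficient of $z$ in $L_i$ is at most $2\omega$ times the largest circuit coefficient in absolute value. We can therefore choose $\omega$, with polynomially many bits, so that every absolute row sum of $H-I$ is at most $1/4$. Then $\sigma_i\ge3/4$, and the inequalities (5) apply to both $\Psi_r$ and $\Psi_r^-$.

The terms of $\Psi_r^-$ can be minimized simultaneously. First set $z_j=1+\xi_j(r)$, and then set the gate variables in order. The minimum value $m_r$ does not depend on $\lambda$. At the minimizer, $\alpha_{N+1}=\kappa f(\lambda,\xi(r))$, where $\kappa=\omega^{N+1}$. By (5),
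$$\Psi_r\ge m_r+\tfrac12\big(\alpha_{N+1}-\kappa f(\lambda,\xi(r))\big)^2+(\alpha_{N+1})_+^2.$$
Put $F_r(\lambda)=\min_z\Psi_r(\lambda,z)$ and $\delta=\kappa^2/3$. It follows that
$$F_r(\lambda)=m_r\ \text{ if }f(\lambda,\xi(r))\le0,\qquad F_r(\lambda)\ge m_r+\delta\ \text{ if }f(\lambda,\xi(r))\ge1.$$
Thus $F_r'=0$ on $(-\infty,0]$ by (1), and $F_r'=0$ everywhere if $r$ is safe. If $r$ is unsafe, the mean value theorem gives a point of $(0,1)$ with $F_r'\ge\delta$. By continuity there is also one with $F_r'=\delta$.

*Prescribing the minimizer at $\lambda=-1$.* Let $\bar z$ have its first $n$ coordinates equal to $0$ and the others equal to $1$. The gradient $\nabla_z\Psi_r(\lambda,\bar z)$ does not depend on $r\ge0$. Let $\Gamma$ bound its norm for $\lambda\in[-1,2]$, and let $\bar u$ be the vector $u$ belonging to $\Psi_r$. Choose $K>\max\{\Gamma,\|\bar u\|\}$ so large that
$$p=-\nabla_z\Psi_r(-1,\bar z)/K$$
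satisfies $\|p\|_1\le1/8$. With one more variable $\zeta$, put
$$h=-K(2\lambda+1)+p^T(z-\bar z),\qquad\Phi_r=\Psi_r+(\zeta-h)^2+\zeta_+^2.$$
Each old $\sigma_i$ falls by less than $1/4$, and the new one is at least $7/8$. So (4) holds. By (7), eliminating $\zeta$ leaves $\Psi_r+\frac12h_+^2$.

At $(-1,\bar z)$ we have $h=K$, and the $z$-gradient of this last function is $\nabla_z\Psi_r+Kp=0$. Hence $z^*=(\bar z,K/2)$, which has the required signs.

For $\lambda\in[0,2]$, the minimizer of $\Psi_r$ is within distance $\Gamma$ of $\bar z$. At that point $h\le-K+\Gamma/8<0$. Therefore $G_r=F_r$, and so $G_r'=F_r'$, on $[0,2]$.

Finally, fix any $\lambda$. Let $z$ minimize $\Psi_r$, let $\tilde z$ minimize $\Psi_r+\frac12h_+^2$, and evaluate $h$ at $\tilde z$. Since $\nabla_z\Psi_r(\lambda,\tilde z)=-h_+p$, (5) gives $\|\tilde z-z\|\le h_+\|p\|$. Consequently
$$G_r'(\lambda)-F_r'(\lambda)=\bar u^T(\tilde z-z)-2Kh_+\le0.$$
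All three assertions now follow from the properties of $F_r'$. Every constant used has polynomially many bits. $\square$

In the second step, each term $(z_i-r_i)_+^2$ becomes an arc that may be empty. The quadratic part becomes a collection of arcs that stay in use.

**Lemma 4.** *From a circuit one can construct in polynomial time:*

- *an acyclic network from $o$ to $d$ with $2M+2$ nodes, slopes $q_a>0$, and $n$ distinguished **control arcs**, whose other arcs connect all nodes;*
- *an $o$-$d$ flow $v^*$ of value $t^*>0$ that vanishes exactly on the control arcs;*
- *numbers $\mu>0$ and $0<y_0<X$;*
- *a potential $\pi$ with $\Delta_a\pi=0$ on control arcs, $\Delta_a\pi>2q_av_a^*$ on all other arcs, and $P:=\pi_d-\pi_o\ge\mu y_0$.*

*These have the following property. Index $r\ge0$ by the control arcs, put $r_a=0$ elsewhere, and give arc $a$ the cost*
$$r_a+q_a(v_a-v_a^*).\tag{8}$$
*Let $R_r(y)$ be the least route cost at the equilibrium with demand $t^*+y$. Then $R_r(0)=0$, and:*

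1. *if $r$ is safe, $R_r(y)>\mu(y-y_0)$ for all $y\in[0,X]$;*
2. *if $r$ is unsafe, $R_r(y)=\mu(y-y_0)$ for some $y\in[y_0+1,X]$.*

**Proof:** Take the function of Lemma 3. Choose $\Lambda>\max\{1,\|u\|\}$ so large that
$$C:=2\Lambda\sum_i\sigma_i-e''/\Lambda\ge1.$$
The nodes, in topological order, are $o,1^-,1^+,\dots,M^-,M^+,d$. The arcs and their inverse slopes $\gamma_a=1/q_a$ are as follows.

| Type | Arcs | $\gamma_a$ |
|---|---|---|
| cross | $(i^-,i^+)$ | $2$ |
| terminal | $(o,i^+),\ (i^-,d)$ | $2\sigma_i+u_i/\Lambda$ |
| terminal | $(o,i^-),\ (i^+,d)$ | $2\sigma_i-u_i/\Lambda$ |
| coupling, for $i<j$ with $H_{ij}<0$ | $(i^+,j^+),\ (i^-,j^-)$ | $-4H_{ij}$ |
| coupling, for $i<j$ with $H_{ij}>0$ | $(i^+,j^-),\ (i^-,j^+)$ | $4H_{ij}$ |

All $\gamma_a$ are positive. The control arcs are the first $n$ cross arcs.

Let $v^*$ equal $2z_i^*$ on the $i$th cross arc and exceed $3\Lambda\gamma_a$ on every terminal or coupling arc $a$. Such a flow exists: fix the coupling flows first, and then balance each inner node using its two terminal arcs. Let $\pi$ increase by a large constant between consecutive nodes in the order, except that it is equal at the two ends of each control arc.

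Under the costs (8), $v^*$ is an equilibrium with zero potential. Thus $R_r(0)=0$.

*The equilibria.* Fix $\lambda\in[-1,2]$. Write $\theta=\lambda+1$, $z=z_r(\lambda)$ and $\epsilon=z-z^*$. Define
$$\rho_o=-\Lambda\theta/2,\qquad\rho_d=\Lambda\theta/2,\qquad\rho_{i^\pm}=\pm\epsilon_i/2.$$
Let $v$ equal $2(z_i-r_i)_+$ on the $i$th cross arc and $v_a^*+\gamma_a\Delta_a\rho$ on every other arc.

Since $\nabla_z\Phi_r(\lambda,z^*)=\theta u$, (5) gives $\|\epsilon\|\le3\Lambda$. Hence $|\Delta_a\rho|\le3\Lambda$. Each terminal or coupling arc therefore has positive flow, and its cost is $\Delta_a\rho$. The cost of the $i$th cross arc is
$$r_i+(z_i-r_i)_+-z_i^*\ge\epsilon_i=\Delta_a\rho,$$
with equality if its flow is positive.

It remains to check conservation. The net inflow of $v-v^*$ at $i^+$ has three parts:

- $2\sigma_i\epsilon_i+u_i\theta$ from the terminal arcs;
- $\sum_{j\ne i}\big(2|H_{ij}|\epsilon_i+2H_{ij}\epsilon_j\big)$ from the coupling arcs;
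- $2(z_i-r_i)_+-2z_i^*$ from the cross arc.

Because $(z_i^*-r_i)_+=z_i^*$, their sum is
$$\frac{\partial\Phi_r}{\partial z_i}(\lambda,z)-\frac{\partial\Phi_r}{\partial z_i}(-1,z^*)=0.$$
At $i^-$ each part has the opposite sign. By Lemma 1, $v$ is an equilibrium, and its used routes cost $\Lambda\theta$.

*The demand.* Let $\bar g=G_r'(-1)\le0$, which is independent of $r$ by (6). Summing over the arcs leaving $o$ and using (6), the value of $v$ is $t^*+y(\lambda)$, where
$$y(\lambda)=2\Lambda\theta\sum_i\sigma_i+\frac{u^T\epsilon}{\Lambda}=C\theta+\frac{G_r'(\lambda)-\bar g}{\Lambda}.$$
Set
$$\mu=\Lambda/C,\qquad y_0=(\delta-\bar g)/\Lambda,\qquad X=3C-\bar g/\Lambda.$$
Then $y_0>0$, $X\ge y_0+2C$, and
$$R_r(y(\lambda))-\mu\,(y(\lambda)-y_0)=\frac{\delta-G_r'(\lambda)}{C}.\tag{9}$$

If $r$ is safe, (9) is positive on $[-1,2]$. The continuous function $y(\lambda)$ goes from $0$ to $X$ on this interval, which proves assertion 1. If $r$ is unsafe, (9) vanishes at some $\lambda\in(0,1)$. There $y(\lambda)=y_0+C\theta$ with $1<\theta<2$, which proves assertion 2. $\square$

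### 3.1 Special Case: One O-D Pair

A transit line is now placed in parallel with the road network. The resulting toll set reproduces the behavior of the circuit.

**Theorem 1.** *From a circuit one can construct in polynomial time a Downs-Thomson network with one O-D pair and $2n+4N+6$ nodes, having the following properties.*

1. *The transit arc joins the origin to the destination and has cost $P+\mu(x_0-v_0)_+$.*
2. *The system optimum $v^S$ is unique and is produced by the construction.*
3. *There is an affine map $\beta\mapsto r(\beta)$ from $W(v^S)$ onto $\mathbb R^n_+$ such that $\beta$ is valid if $r(\beta)$ is safe, and invalid if $r(\beta)$ is unsafe.*
4. *The MSCP toll vector belongs to $W(v^S)$ and is mapped to $0$.*

**Proof:** Take the network of Lemma 4 with the road costs
$$s_a(v)=\Delta_a\pi+q_a(v_a-2v_a^*).\tag{10}$$
Their constant terms are nonnegative. Add the transit arc with $x_0=X-y_0$, and let the demand be $t^*+X$. When $t^*+y$ travelers drive, the transit flow is $X-y$ and its cost is $P+\mu(y-y_0)_+$.

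Up to a constant, the system objective is
$$\sum_{a\ne0}q_a(v_a-v_a^*)^2+\mu(X-y)(y-y_0)_+.$$
Its unique minimizer $v^S$ has road flow $v^*$ and transit flow $X$.

By Lemma 1, a vector $\beta\ge0$ lies in $W(v^S)$ exactly when
$$s_a(v^S)+\beta_a=\Delta_a\rho+r_a\quad\text{for all }a,\tag{11}$$
for some potential $\rho$ and some $r\ge0$ supported on the control arcs. The other arcs connect all nodes, so $r$ is a uniquely determined affine function of $\beta$.

Every $r\ge0$ occurs: take $\beta_a=q_av_a^*+r_a$ on the roads, $\beta_0=0$ and $\rho=\pi$. For $r=0$ this is the MSCP vector, since the transit cost is constant near $v_0=X$.

Fix $\beta\in W(v^S)$ and subtract $\Delta\rho$ from the tolled costs. The road costs become (8), and the transit cost becomes $\mu(y-y_0)_+$. In any equilibrium, the road flow must be the road equilibrium for its own demand $t^*+y$. There are three cases.

- If $y<0$, transit is used at cost $0$, while $R_r(y)<0$ by Lemma 1. This is not an equilibrium.
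- If $y=0$, the flow is $v^S$.
- If $y>0$ and $r$ is safe, the roads are used at cost $R_r(y)>\mu(y-y_0)_+$, by Lemmas 1 and 4. This is not an equilibrium.

Hence a safe $r$ gives $U^*_\beta=\{v^S\}$. If $r$ is unsafe, Lemma 4 supplies a $y\in[y_0+1,X]$ at which road and transit costs agree. This is a second equilibrium. $\square$

**Theorem 2.** *For Downs-Thomson networks with one O-D pair and a convex transit cost with two linear pieces, EXISTENCE is $\Sigma_2^p$-complete. VALIDITY is coNP-complete, even for the MSCP toll vector.*

**Proof:** Apply Theorem 1 to the circuit of Lemma 2. Since $\mathcal T\subseteq W(v^S)$, the toll set is nonempty exactly when (2) is true. For $n=0$, the MSCP vector is valid exactly when $\psi$ is unsatisfiable. The upper bounds are in the Appendix. $\square$

The same construction shows, without any complexity assumption, how far $\mathcal T$ can be from a polyhedron.

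**Corollary 1.** *For every $n\ge1$ there is a network as in Theorem 2, with $O(n)$ nodes and a unique system optimum, whose toll set has at least $2^n$ connected components.*

**Proof:** Use $f=\min\{\lambda,\max_j\min\{2\xi_j,2-2\xi_j\}\}$. Every $r\in\{0,2\}^n$ is safe, and every $r$ with a coordinate equal to $1$ is unsafe. Since $r(\beta)$ is continuous, toll vectors with distinct images in $\{0,2\}^n$ lie in distinct components of $\mathcal T$. $\square$

The cost maps in [3] are continuously differentiable, and the lower bounds hold in that class too. The proof of Theorem 1 is unchanged if $(y-y_0)_+$ is replaced by $\phi(y-y_0)$, where $0\le\phi(w)\le w_+$ and $\phi(w)=w$ for $w\ge1$. Taking $\phi(w)=2w^2-w^3$ on $[0,1]$ gives a continuously differentiable, nonincreasing transit cost.

### 3.2 Special Case: Affine Maps

The nonlinearity in Theorem 2 cannot be removed, as the next result shows.

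**Theorem 3.** *Let $s(v)=Qv+c$ on an acyclic network, with $Q$ arbitrary. Then $\mathcal T\ne\emptyset$. If all travelers have the same origin and the system optimum is unique, then some optimal solution of MINSYS is valid.*

**Proof:** Let $F$ be a face of $V$ of least dimension that contains a system optimum $\bar v$. Then $\bar v$ is in the relative interior of $F$, so the quadratic form of $Q$ is nonnegative on directions parallel to $F$. It is in fact positive on every nonzero such direction. Otherwise the objective would be constant along a line through $\bar v$, and a smaller face would contain an optimum.

Choose $p$ so that the minimizers of $p^Tv$ over $V$ form exactly $F$. By adding a potential difference we may assume $p\ge0$. For $v\in V$, write $v-\bar v=v'+v''$, with $v'$ parallel and $v''$ orthogonal to $F$. There are positive constants $C_1,C_2$ such that, throughout $V$,
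$$\|v''\|\le C_1\,p^T(v-\bar v),\qquad(v-\bar v)^TQ(v-\bar v)\ge v'^TQv'-C_2\|v''\|.$$
The first inequality holds at the finitely many vertices for a suitable $C_1$, and extends by convexity. The second holds because $V$ is bounded.

The set $W(\bar v)$ is nonempty, since it contains $\Delta\pi-s(\bar v)$ for a sufficiently steep potential $\pi$. Take any $\beta\in W(\bar v)$ and any $\nu>C_1C_2$. Then $\bar v$ is an equilibrium under the tolls $\beta+\nu p$. Any equilibrium $v$ under these tolls satisfies
$$0\ge(s(v)+\beta+\nu p)^T(v-\bar v)\ge v'^TQv'+(\nu/C_1-C_2)\|v''\|.$$
This forces $v=\bar v$, so $\beta+\nu p$ is valid.

With one origin, $V$ is defined by flow conservation and nonnegativity alone. We may then take $p$ to be the indicator vector of the arcs unused by $\bar v$. Adding $\nu p$ to an optimal MINSYS solution leaves its revenue unchanged. $\square$

Thus, for affine costs and one origin, REVENUE is solved by linear programming. With a second origin it is not, unless the polynomial hierarchy collapses.

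**Theorem 4.** *Consider Downs-Thomson networks with a decreasing affine transit cost, so that $Q$ is diagonal with exactly one negative entry.*

1. *With two origins and three O-D pairs, REVENUE is $\Sigma_2^p$-complete and VALIDITY is coNP-complete.*
2. *With an unrestricted number of O-D pairs, REVENUE is $\Sigma_2^p$-complete even for $B=0$.*

**Proof:** The upper bounds are in the Appendix. For hardness, apply Lemma 4 to the circuit of Lemma 2, and call the resulting network the *core*. Sums over $a$ below run over its arcs.

Add a node $o'$, a *ramp* $(o',o)$ whose cost equals its flow, and a transit arc $(o',d)$. The pairs $(o,d)$ and $(o',o)$ each have demand $t^*$, and the pair $(o',d)$ has demand $X$. If $y\in[0,X]$ travelers of the last pair drive, then the ramp and the core each carry $t^*+y$, and $v_0=X-y$.

*Part 1.* Give the core the costs (10), and let
$$s_0=P+2t^*+(\mu+1)(X-v_0).$$
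Up to a constant, the system objective is
$$\sum_aq_a(v_a-v_a^*)^2+y^2+(\mu+1)y(X-y).\tag{12}$$
So the unique optimum has $y=0$ and core flow $v^*$.

Let $\beta\in W(v^S)$. Equilibrium for the pair $(o,d)$ gives (11) on the core. Put
$$\tau=\beta_{\rm ramp}+\rho_d-\rho_o-P-t^*,\qquad\Pi=(t^*)^2+\sum_aq_a(v_a^*)^2.$$
Multiplying (11) by $v_a^*$, summing, and adding the ramp and transit payments gives
$$\beta^Tv^S=\Pi+t^*\tau+X\beta_0.$$

In any equilibrium, the core carries its own equilibrium flow for demand $t^*+y$. Conversely, that flow can be split proportionally between the two pairs that use it. For the pair $(o',d)$, the tolled cost of driving minus that of transit is then
$$D(y)=\tau-\beta_0+R_r(y)-\mu y.$$
A value $y>0$ gives an equilibrium exactly when $D(y)=0$, or when $y=X$ and $D(X)\le0$. Since $D$ is continuous,
$$\beta\in W(v^S)\text{ is valid}\iff D(y)>0\text{ for all }y\in(0,X].\tag{13}$$

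Set $B=\Pi+t^*\mu y_0$. Suppose that (2) is true, and let $r$ be safe. Charge $q_av_a^*+r_a$ in the core, $t^*+\mu y_0$ on the ramp, and nothing on transit. Then $\rho=\pi$ and $\tau=\mu y_0$, so $D>0$ on $[0,X]$ by Lemma 4. These tolls are valid and collect exactly $B$.

Suppose that (2) is false. Any $\beta\in W(v^S)$ with revenue at most $B$ has $\tau-\beta_0\le\mu y_0$. Its vector $r$ is unsafe, so $D(y)\le0$ for some $y\in(0,X]$. By (13), $\beta$ is invalid.

For $n=0$, the toll vector given above is explicit, and it is valid exactly when $\psi$ is unsatisfiable. This proves part 1.

*Part 2.* Subdivide each non-control arc $a$ of the core into two halves. Give each half a cost of $q_a/2$ times its flow, and an O-D pair between its ends with demand
$$m_a=\Delta_a\pi/q_a-v_a^*>0.$$
Each new pair has only one route. A control arc has cost $q_av_a$, and for it we put $m_a=0$. If $v_a$ denotes the through flow, traversing an original core arc now costs
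$$q_a(v_a+m_a)=\Delta_a\pi+q_a(v_a-v_a^*).$$
Let the transit cost be
$$s_0=P+t^*-\mu y_0+(\mu+1)(X-v_0).$$

Up to a constant, the system objective is (12) plus $(P+t^*+\mu y_0)y$. The optimum is again unique, and it uses every arc except the control arcs. A toll vector therefore has zero revenue exactly when it is a vector $r\ge0$ on the control arcs.

For such tolls, $D(y)=R_r(y)-\mu(y-y_0)$. They lie in $W(v^S)$ because $D(0)>0$, and (13) applies as before. By Lemmas 2 and 4, one of them is valid exactly when (2) is true. $\square$

### 3.3 Computational Implications

The method of [3] is to write down a system whose projection is $\mathcal T$ and then to optimize over it. The next statement limits that method as soon as $Q+Q^T$ has one negative eigenvalue.

**Corollary 2.** *Suppose that a polynomial time algorithm, given a network as in Theorem 4(1) and its optimum, produces a system whose projection onto the toll variables is $\mathcal T$. Strict inequalities are allowed.*

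1. *If the system is quadratic, as in [3, Theorem 3], then $\Sigma_2^p\subseteq\exists\mathbb R$.*
2. *If the system is mixed-integer linear, then the polynomial hierarchy collapses to NP.*

**Proof:** Append the inequality $\beta^Tv^S\le B$. Feasibility of the resulting system decides REVENUE. This feasibility problem is in $\exists\mathbb R$ in the first case and in NP in the second. $\square$

Approximating the revenue does not avoid the difficulty. An algorithm with any finite approximation factor must return a valid toll vector of zero revenue whenever one exists, and an NP oracle can check its output. By Theorem 4(2), no such algorithm runs in polynomial time, even with an NP oracle, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

## 4 Numerical Examples

### 4.1 An Empty Toll Set

Take two parallel arcs and unit demand, with
$$s_1=10+4v_1,\qquad s_0=12+\mu(\tfrac12-v_0)_+.$$
For every $\mu\ge0$, the unique optimum has $v_1=1/4$, and $W(v^S)$ is the half line $\beta_1=\beta_0+1$, $\beta_0\ge0$. Under these tolls, the cost of driving minus that of transit is
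$$4v_1-1-\mu(v_1-\tfrac12)_+.$$
This is negative for $v_1<1/4$, and is positive throughout $(1/4,1]$ exactly when $\mu<6$. Hence $\mathcal T=W(v^S)$ for $\mu<6$, and $\mathcal T=\emptyset$ for $\mu\ge6$.

### 4.2 A Single Gate

Applying the arc table of Lemma 4 to $J(\alpha,\alpha',\lambda)$, with $\Lambda=2$, gives two Braess networks in parallel. After a potential is added, their costs can be taken as follows. In each copy, arcs $(o,1)$ and $(2,d)$ cost $v$, and arcs $(o,2)$ and $(1,d)$ cost $4+v/3$. The first copy has a cross arc $(2,1)$ and the second has a cross arc $(1,2)$, each of cost $v/2$.

Table 1 lists three equilibria. Each triple gives the flows on the arcs of cost $v$, $4+v/3$ and $v/2$. Between consecutive rows, the equilibrium is obtained by linear interpolation.

| $\lambda$ | Demand | Route cost | First copy | Second copy |
|---|---|---|---|---|
| $-1$ | 17.5 | 10 | (4.5, 4.5, 0) | (4.75, 3.75, 1) |
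| $0$ | 24 | 12 | (6, 6, 0) | (6, 6, 0) |
| $1$ | 30.5 | 14 | (7.25, 8.25, 1) | (7.5, 7.5, 0) |

Table 1: A Gate That Leaves the Travel Time Affine

The two cross flows sum to $|\lambda|$, yet the route cost is an affine function of demand over the whole range. The breakpoints of the two copies cancel.

## 5 Concluding Remarks

One transit line changes the toll set from a polyhedron into a set whose nonemptiness is $\Sigma_2^p$-complete to decide. For affine costs on acyclic networks, existence is automatic, and the same complexity appears in revenue minimization as soon as there are two origins.

The reductions concern exact validity, and they use numbers that are exponentially large or small, although of polynomial length. They do not settle the complexity for data written in unary, or when a fixed loss of efficiency is tolerated. The road networks constructed are also not planar in general. These restrictions are natural subjects for further work.

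## Appendix: Upper Bounds for the Three Problems

Consider a Downs-Thomson network with a continuous piecewise linear transit cost whose pieces are listed in the input. In arc-node form, an equilibrium consists of a flow and a potential for each O-D pair, with nonnegative reduced costs and complementary slackness. Define a *pattern* to be a choice of:

- one linear piece of the transit cost;
- for each pair and each arc, which of the flow and the reduced cost is required to vanish;
- one arc $a$, together with one of the inequalities $v_a>v_a^S$ or $v_a<v_a^S$.

Each pattern gives a linear system of polynomial size in the tolls, flows and potentials, with one strict inequality. A vector $\beta$ is invalid exactly when $\beta\notin W(v^S)$ or the system of some pattern is solvable at $\beta$. Once the pattern is guessed, both conditions are checked by linear programming. Hence VALIDITY is in coNP.

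For the other two problems, it suffices to show that a solution, if one exists, can be chosen with polynomially many bits. Write the system of a pattern as $Aw\le b+E\beta$, with one row strict. By Motzkin's transposition theorem, it is solvable exactly when every extreme ray $\chi$ of $\{\chi\ge0\mid\chi^TA=0\}$ satisfies
$$\chi^T(b+E\beta)\ge0,$$
with strict inequality if $\chi$ is positive on the strict row. By Cramer's rule, these rays have representatives of polynomial encoding length. The same reasoning applies to $W(v^S)$.

Validity and the revenue bound are therefore determined by the signs of finitely many affine functions of $\beta$, each of polynomial encoding length. Given a solution, fix all these signs. Replace the strict inequalities by weak ones with a common slack $\varepsilon\le1$, and maximize $\varepsilon$. The optimum is positive.

A linear program with a finite optimum has an optimal solution whose size is polynomial in the number of variables and the largest size of a single row, regardless of the number of rows [14, Chapter 10]. This gives a solution $\beta$ of polynomial size. Guessing it and testing its validity with an NP oracle places EXISTENCE and REVENUE in $\Sigma_2^p$.
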